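# The Exact Tradeoff Between Information Leakage and Delay in Timing Side Channels in Work-Conserving Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who shares a server with an attacker reveals his job arrival pattern through the attacker's delays. We determine the least mutual information rate that a scheduler can leak while guaranteeing the user a mean waiting time of at most $d$. Time is slotted, jobs have unit size, the user's arrivals are Bernoulli with a rate $\lambda$ known to the scheduler, and the attacker is adaptive with rate below $1-\lambda$.

If the scheduler knows which party is the user, the answer is the minimum of $H(S+\delta)-H(S)$, where $\delta\sim Bernoulli(\lambda)$ and $S$ is an independent nonnegative integer with mean at most $\lambda d$. No stable scheduler leaks less, and randomized work-conserving schedulers come arbitrarily close. Deterministic schedulers are strictly worse for every $0<d<\infty$.

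If the identities are unknown, the same formula holds for $\lambda\ge1/2$ and $d>0$. For $\lambda<1/2$ and $d$ above the feasibility threshold, the work-conserving optimum is the larger of this formula and the least leakage between two Bernoulli parties. The latter is a multi-letter quantity, asymptotic to $\lambda H(\lambda)/2$ as $\lambda\to0$.

## I. Introduction

Two parties that send jobs to one server are coupled through its queue. By timing his own jobs, either can learn when the other was active. Time division multiple access (TDMA) closes this *timing side channel*, but it discards unused slots. A work-conserving (WC) scheduler uses every slot it can and minimizes the total delay, but its decisions depend on both parties' traffic.

Gong and Kiyavash [1] measured this channel by the mutual information between a user's Bernoulli arrivals and an attacker's observations. They analyzed several deterministic WC policies and asked whether a policy can be good for both privacy and delay. They left two countermeasures open: idling and randomizing the service order.

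This leads to the question: *Among all schedulers that keep the queue stable and guarantee the user a given mean delay, how little can one leak, and does the best one need to idle?*

We answer it in the slotted, unit-job model of [1], for adaptive attackers and a user rate $\lambda$ known to the scheduler. A scheduler is *informed* if it knows which party is the user, and *blind* otherwise. Our contributions are as follows.

- We give a single-letter formula for the least leakage of informed stable schedulers, at every rate and delay. A WC policy, the *credit scheduler*, approaches it against all attackers. For informed schedulers, work conservation therefore costs no privacy (Theorem 4.1).

- We show that deterministic schedulers stay bounded away from this optimum at every positive finite delay (Theorem 4.6). We also evaluate the formula sharply at low rates and at large delays (Theorem 4.7).

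- We characterize the blind WC optimum at every delay above the feasibility threshold. Only two attacks matter: filling the spare capacity periodically, and imitating the user's statistics. The second exists only for $\lambda<1/2$. It contributes a delay-independent floor, for which we have a multi-letter expression and bounds that match as $\lambda\to0$ (Theorem 4.8).

Our results also correct two low-rate conclusions of [1], as explained in §IV-F.

## II. Related Work

Giles and Hajek [2] studied jammers that delay packets to limit covert timing channels. For side channels, Kadloor and Kiyavash [3] showed that WC schedulers offer little privacy when the attacker may send infinitesimal jobs and privacy is measured by estimation error. Accumulate-and-serve policies [4], [5] idle in order to reveal only batch counts. With batches of $T$ slots, this bounds the leakage by $O((\ln T)/T)$. Beams, Kannan and Angel [6] designed a scheduler that isolates designated clients. None of these works determines the optimal tradeoff between side channel leakage and delay.

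The closest earlier result comes from smart metering. Li, Khisti and Mahajan [7] showed that a finite battery hiding an i.i.d. demand $X$ has minimum leakage $\min_S\{H(S-X)-H(S)\}$. Our entropy functional, the telescoping step in our converse, and the sampling probabilities in (5) are theirs. They also note that deterministic battery policies do not suffice.

In their model the observer is passive and the controller may hold back output at will. In a WC scheduler, the attacker can stop sending and thereby force the scheduler to drain the backlog that hides the user. Our main new step is a credit mechanism under which this power gives him no advantage.

We use three further known ideas: a relative-entropy potential as in Todorov's control problems [8], the online gradient argument of Zinkevich [9], and a theorem of Alon, Gunby, He, Shmaya and Solan [10] on identifying a deviating player.

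## III. Problem Formulation

We write $x^n=(x_1,\dots,x_n)$ and $\bar\lambda=1-\lambda$. Logarithms are natural, $H(\lambda)$ is the binary entropy, and $D(\cdot\|\cdot)$ is relative entropy.

### A. System Model

A server has two ports and starts empty. At the beginning of slot $t$, the user issues $\delta_t\in\{0,1\}$ jobs at one port, and the attacker issues $a_t\in\{0,1\}$ jobs at the other. The $\delta_t$ are i.i.d. $Bernoulli(\lambda)$, with $0<\lambda<1$.

The scheduler then serves at most one job. It may use $\lambda$, the whole history, and private randomness. Each port's jobs are served in order of arrival. Let $u_t$ and $v_t$ indicate service to the user and to the attacker. The user's backlog obeys
$$S_t=S_{t-1}+\delta_t-u_t,\qquad S_0=0.$$

The attacker knows the policy. He chooses $a_t$ as a function of $v^{t-1}$ and independent private randomness $R$. An attack is *admissible* if, almost surely, $\frac1n\sum_{t\le n}a_t$ converges to a limit below $1-\lambda$.

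A scheduler is *stable* if both backlogs are almost surely $o(n)$ under every admissible attack. It is *work-conserving* if it never idles while a job is present. Every WC scheduler is stable.

### B. Information Leakage and Delay Metrics

**Definition 1.** The information leakage and delay guarantee of a scheduler are
$$\mathcal L=\sup\ \limsup_{n\to\infty}\frac{I(\delta^n;a^n,v^n)}{n},\qquad
\mathcal D=\sup\ \frac1\lambda\,\mathbb E\Big[\limsup_{n\to\infty}\frac1n\sum_{t=1}^nS_t\Big].$$
For an informed scheduler, the suprema are over admissible attacks. For a blind scheduler, they are also over the two assignments of parties to ports. The leakage ratio is $\mathcal R=\mathcal L/H(\lambda)$.

By Little's law, $\mathcal D$ is the user's worst-case mean waiting time.

**Definition 2.** $\mathcal L^*(\lambda,d)$ and $\mathcal L^*_{\rm blind}(\lambda,d)$ are the infima of $\mathcal L$ over informed and blind WC schedulers, respectively, with $\mathcal D\le d$.

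In [1], the attacker also sees the departures after slot $n$ of jobs issued by slot $n$. This can only increase the leakage. For WC schedulers it leaves the rate unchanged. Indeed, for each $\epsilon>0$, the system empties during $(n,(1+\epsilon)n]$ with probability tending to one, and the complementary event contributes $o(n)$ information.

## IV. Information Leakage Under a Delay Guarantee

Let $\theta$ be a law on $\{0,1,\dots\}$, and let $S\sim\theta$ be independent of $\delta\sim Bernoulli(\lambda)$. Define
$$J(\theta)=I(\delta;S+\delta)=\sum_{w\ge0}\varphi\big(\theta(w),\theta(w-1)\big),\qquad F_\lambda(q)=\min_{\theta:\ \mathbb ES\le q}J(\theta),\tag{1}$$
where $\theta(-1)=0$ and
$$\varphi(x,y)=\bar\lambda x\ln\frac{x}{\bar\lambda x+\lambda y}+\lambda y\ln\frac{y}{\bar\lambda x+\lambda y}.$$
When $S$ has finite mean, $J(\theta)=H(S+\delta)-H(S)$.

The function $\varphi$ is continuous, nonnegative and homogeneous of degree one. By the log-sum inequality it is convex, with equality in Jensen's inequality only along rays. Hence $J$ is convex and continuous in total variation. The minimum in (1) exists because the constraint set is compact.

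It follows that $F_\lambda$ is convex, nonincreasing, and continuous on $(0,\infty)$. Since $J=H(\lambda)-H(\delta\mid S+\delta)$, we have $F_\lambda(0)=H(\lambda)$ and $F_\lambda(q)<H(\lambda)$ for $q>0$.

**Theorem 4.1.** *Let $0<\lambda<1$ and $0\le d<\infty$. Every stable informed scheduler with $\mathcal D\le d$, even one that idles, has $\mathcal L\ge F_\lambda(\lambda d)$. Moreover,*
$$\mathcal L^*(\lambda,d)=F_\lambda(\lambda d).$$

We prove the converse in §IV-A and achievability in §IV-B.

### A. A Universal Lower Bound

*Proof of the converse in Theorem 4.1.* Put $q=\lambda d$. For small $\epsilon>0$, consider the periodic attack
$$a_t=\lfloor\omega t\rfloor-\lfloor\omega(t-1)\rfloor,\qquad \omega=1-\lambda-\epsilon.$$
By stability, the idle indicators $e_t=1-u_t-v_t$ have long-run frequency $\epsilon$. Therefore
$$I(\delta^n;v^n)\ge I(\delta^n;u^n)-H(e^n)\ge I(\delta^n;u^n)-nH(\epsilon)-o(n).\tag{2}$$

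Let $W_t=S_{t-1}+\delta_t$, and let $\Theta_t$ be the conditional law of $S_t$ given $u^t$. Put $\bar\theta_n=\frac1n\sum_{t=1}^n\mathbb E\Theta_{t-1}$. Then
$$\begin{aligned}
I(\delta^n;u^n)&\overset{(a)}\ge\sum_{t=1}^n I(W_t;u_t\mid u^{t-1})
=\sum_{t=1}^n\big[H(W_t\mid u^{t-1})-H(S_t\mid u^t)\big]\\
&\overset{(b)}\ge\sum_{t=1}^n\mathbb EJ(\Theta_{t-1})-\ln(n+1)\\
&\overset{(c)}\ge nJ(\bar\theta_n)-\ln(n+1).
\end{aligned}\tag{3}$$
Here $(a)$ holds because $W_t$ is a function of $(\delta^n,u^{t-1})$. Step $(b)$ shifts the index of the second sum, and uses $S_n\le n$ and the independence of $\delta_t$ from $(S_{t-1},u^{t-1})$. Step $(c)$ is convexity.

For each $K$, the reverse Fatou lemma and $\mathcal D\le d$ give
$$\limsup_{n\to\infty}\mathbb E_{\bar\theta_n}\min\{S,K\}\le q.\tag{4}$$
Thus $(\bar\theta_n)$ is tight, and each of its limit points has mean at most $q$. Consequently $\liminf J(\bar\theta_n)\ge F_\lambda(q)$. Combine (2) with (3) and let $\epsilon\to0$. ∎

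### B. The Credit Scheduler

We bound leakage by imagining that certain symbols are announced to the attacker. A *transcript* is a causally generated sequence of finite-valued symbols such that $v^t$ is determined by $a^t$ and the symbols announced through slot $t$. A symbol that is not needed in some slot is a blank. Transcripts are only a device for the analysis.

For each symbol, let $P$ be its conditional law given the entire past, including $R$. Choose a reference law $Q$ that depends only on $R$ and the earlier symbols. We call $D(P\|Q)$ the *charge* of the symbol. With a uniform reference, announcing one of $K$ alternatives has charge at most $\ln K$.

**Lemma 4.2.** *Under any attack, $I(\delta^n;a^n,v^n)$ is at most the expected total charge through slot $n$.*

*Proof.* By induction, $(a^n,v^n)$ is a function of $R$ and the transcript $(z_i)$. Since $R$ is independent of $\delta^n$,
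$$I(\delta^n;a^n,v^n)\le\sum_iI(\delta^n;z_i\mid R,z^{i-1})\le\sum_i\mathbb ED\big(P_{z_i\mid\delta^n,R,z^{i-1}}\,\big\|\,Q_i\big).$$
Given the entire past, $z_i$ is independent of future arrivals. Convexity of relative entropy therefore bounds each term by the expected charge. ∎

The next lemma describes the backlog law that the scheduler aims for.

**Lemma 4.3.** *Fix an integer $B\ge1$ and $\beta\ge0$. Let $\theta$ minimize $J(\theta)+\beta\,\mathbb ES$ over laws on $\{0,\dots,B\}$, with minimum value $g$. Then $\theta$ has full support. Put*
$$h(s)=-\ln\theta(s),\qquad\xi(w)=\bar\lambda\theta(w)+\lambda\theta(w-1),\qquad p_w=\frac{\lambda\theta(w-1)}{\xi(w)},\tag{5}$$
*so that $p_0=0$ and $p_{B+1}=1$. The following hold.*

1. *For $0\le s\le B$,*
$$-\mathbb E\ln\xi(s+\delta)+\beta s=g+h(s).\tag{6}$$
2. *For some integer $M$, the function $h$ is nonincreasing on $\{0,\dots,M\}$ and nondecreasing on $\{M,\dots,B\}$.*
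3. *For fixed $\lambda$ and $B$, the function $h$ is bounded uniformly over any bounded range of $\beta$.*

*Proof.* See Appendix A. ∎

The *credit rule* with parameters $(B,\beta)$ keeps a counter $k\in\{0,\dots,M\}$. Roughly, the counter records the service that the attacker's absence has forced on the user. The *virtual backlog* is $\tilde S=S+k$. Starting from $k=0$ and $S\le B$, the rule acts as follows in slot $t$.

1. Set $w=\tilde S_{t-1}+\delta_t$ and draw $y_t\sim Bernoulli(p_w)$.
2. If the attacker has no job, or if $y_t=1$ and $k=0$, offer the slot to the user and set $m_t=1$. Otherwise serve the attacker and set $m_t=0$.
3. Replace $k$ by $\min\{k+m_t-y_t,\ M\}$.

The counter counts slots *offered* to the user, whether or not he had a job. It therefore never reveals that his queue has run empty.

**Lemma 4.4.** *The credit rule is work-conserving, keeps $\tilde S_t\le B$, and has $(y_t)$ as a transcript. Let $c_t$ be the charge of $y_t$ against the reference $Bernoulli(\lambda)$. Under any attack, with $\mathcal F_{t-1}$ denoting the entire past,*
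$$\mathbb E\big[c_t+\beta S_{t-1}+h(\tilde S_t)-h(\tilde S_{t-1})\,\big|\,\mathcal F_{t-1}\big]\le g.\tag{7}$$

*Proof.* A waiting attacker is refused only when $y_t=1$ and $k=0$. Since $p_0=0$, we then have $S_{t-1}+\delta_t=w\ge1$, so the user has a job. Thus the rule is WC. By induction, $a^t$ and $y^t$ determine the attacker's backlog, $m_t$, $v_t$ and the counter. Hence $(y_t)$ is a transcript.

Assume $\tilde S_{t-1}\le B$. Put $r=w-y_t$ and $\kappa=k+m_t-y_t$, where $k$ is the counter before the update. Then $0\le r\le B$ and $0\le\kappa\le M+1$. The real backlog becomes
$$S_t=(S_{t-1}+\delta_t-m_t)^+=(r-\kappa)^+.$$
Therefore
$$\tilde S_t=\begin{cases}\max\{r,\kappa\},&\kappa\le M,\\ \max\{r-1,M\},&\kappa=M+1.\end{cases}$$
In both cases $\tilde S_t$ lies between $r$ and $M$. So $\tilde S_t\le B$, and part 2 of Lemma 4.3 gives
$$h(\tilde S_t)\le h(r)\qquad\text{whatever the attacker does.}\tag{8}$$

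By (5), the likelihood ratio of $y_t$ to its reference is $\theta(r)/\xi(w)$. Hence
$$\mathbb E[c_t+h(r)\mid\mathcal F_{t-1},\delta_t]=-\ln\xi(w).$$
Average over $\delta_t$ and apply (6) with $s=\tilde S_{t-1}$. Together with (8) and $S_{t-1}\le\tilde S_{t-1}$, this proves (7). ∎

Inequality (8) explains why work conservation is free: the attacker's interference can only move the virtual backlog toward the mode of $\theta$. However, (7) controls only a weighted sum of leakage and backlog. To control each separately, we adapt $\beta$ slowly.

**Lemma 4.5.** *For every $q\ge0$ and $\epsilon>0$, there is an informed WC scheduler, with a transcript of bounded charge per slot, that has the following property. From any initial backlogs and under any attack, admissible or not, almost surely*
$$\limsup_{n\to\infty}\frac{\text{charge through slot }n}{n}\le F_\lambda(q)+3\epsilon,\qquad\limsup_{n\to\infty}\frac1n\sum_{t\le n}S_t\le q+\epsilon.$$

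*Proof.* Write $F=F_\lambda(q)$. Truncating a minimizer in (1) gives, for some $B$, a law on $\{0,\dots,B\}$ with mean at most $q$ and $J\le F+\epsilon$. For this $B$, the value in Lemma 4.3 satisfies
$$g(\beta)\le F+\epsilon+\beta q\qquad(\beta\ge0).\tag{9}$$
Set $\beta_{\max}=(F+3\epsilon)/\epsilon$ and $\eta=2\epsilon/(B+q)^2$. Let $C$ bound $h$ for $\beta\le\beta_{\max}$. Choose $T$ so that $C+\ln(BT+1)\le\epsilon T$.

First give the user priority until $S\le B$, announcing $v_t$ and whether this phase has ended. The phase is almost surely finite, so it does not affect long-run averages.

Afterwards, use epochs of $T$ slots. In epoch $j$, reset the counter to zero and run the credit rule with parameters $(B,\beta_j)$, where $\beta_1=0$. At the end of the epoch, announce the average $b_j$ of $S_{t-1}$ over its slots, which takes at most $BT+1$ values. Let $\beta_{j+1}$ be the projection of $\beta_j+\eta(b_j-q)$ onto $[0,\beta_{\max}]$. The announcements determine every $\beta_j$, so together with the $y_t$ they form a transcript.

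Let $\ell_j\ge0$ be the charge of epoch $j$ divided by $T$. Sum (7) within each epoch, and use (9), $0\le h\le C$, and the strong law for bounded martingale differences. Almost surely,
$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}\big[\ell_j+\beta_j(b_j-q)\big]\le F+2\epsilon.\tag{10}$$

For any fixed $\beta\in[0,\beta_{\max}]$, projection does not increase the distance to $\beta$. Thus
$$(\beta_{j+1}-\beta)^2\le(\beta_j-\beta)^2+2\eta(\beta_j-\beta)(b_j-q)+\eta^2(B+q)^2.$$
Summing gives
$$\sum_{j\le N}(\beta-\beta_j)(b_j-q)\le\frac{\beta_{\max}^2}{2\eta}+N\epsilon.$$
Adding this to (10), we obtain
$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}\big[\ell_j+\beta(b_j-q)\big]\le F+3\epsilon.$$
The choice $\beta=0$ proves the first claim, and $\beta=\beta_{\max}$ proves the second. ∎

*Proof of achievability in Theorem 4.1.* For $d=0$, give the user strict priority. For $d>0$, apply Lemma 4.5 with $q=\lambda d-\epsilon$. Then $\mathcal D\le d$. Lemma 4.2 and the reverse Fatou lemma give $\mathcal L\le F_\lambda(\lambda d-\epsilon)+3\epsilon$. Let $\epsilon\to0$. ∎

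The construction asks only whether some other job is waiting. It therefore gives the same guarantee against any number of colluding parties, once their jobs are merged into one queue.

### C. Deterministic Schedulers

Of the two countermeasures left open in [1], idling does not help an informed stable scheduler. Randomization does.

**Theorem 4.6.** *For $0<\lambda<1$ and $0<d<\infty$, the infimum of $\mathcal L$ over deterministic stable informed schedulers with $\mathcal D\le d$ is strictly greater than $F_\lambda(\lambda d)$.*

*Proof.* See Appendix B. ∎

The reason is that near-equality in (3) forces the user's departures to have entropy rate close to $H(\lambda)$. Under a deterministic policy, all of this entropy is leakage.

### D. Low Rates and Large Delays

**Theorem 4.7.** *The function $F_\lambda$ has the following properties.*

1. *For all $\lambda$ and $d$,*
$$F_\lambda(\lambda d)\ge H(\lambda)-\lambda\big(1+\ln(1+d)\big).\tag{11}$$
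2. *If $\lambda\to0$ and $\ln(1+d)/\ln(1/\lambda)\to\alpha\in[0,1]$, then $F_\lambda(\lambda d)/H(\lambda)\to1-\alpha$.*
3. *Let $-\nu=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. For fixed $\lambda$ and $d\to\infty$,*
$$F_\lambda(\lambda d)\sim\frac{8\nu^3}{27}\cdot\frac{1-\lambda}{\lambda d^2}.$$

*Proof.* Let $W=S+\delta$ with $\mathbb ES\le\lambda d$, and put $x=\mathbb P(W\ge1)\le\lambda(1+d)$. Since $W=0$ implies $\delta=0$,
$$H(\delta\mid W)\le xH(\lambda/x)\le\lambda\ln(ex/\lambda).$$
This proves (11), and hence the lower bound in part 2.

If $\alpha<1$, then $q=\lambda d\to0$. Take $S\sim Bernoulli(q)$. The outcome $\delta=1$, $W=1$ alone gives
$$H(\delta\mid W)\ge\lambda(1-q)\ln(1+\bar\lambda d).$$
Since $H(\lambda)\sim\lambda\ln(1/\lambda)$, the upper bound follows. Monotonicity in $d$ handles $\alpha=1$. Part 3 is proved in Appendix C. ∎

Thus, at low rates, hiding half of the user's entropy requires a mean delay of $\lambda^{-1/2+o(1)}$ slots.

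### E. Blind Schedulers

When $\lambda<1/2$, the attacker may imitate the user by sending independent $Bernoulli(\lambda)$ traffic. A blind scheduler must then protect both ports at once.

Let $\delta_{(i)}^m$ and $u_{(i)}^m$ be the arrivals and services of port $i$ when both inputs are of this kind. Define
$$\Lambda(\lambda)=\liminf_{m\to\infty}\ \inf_\sigma\ \frac{I(\delta_{(1)}^m;\delta_{(2)}^m,u_{(2)}^m)+I(\delta_{(2)}^m;\delta_{(1)}^m,u_{(1)}^m)}{2m},\tag{12}$$
where $\sigma$ ranges over WC schedulers for $m$ slots. This quantity involves neither an active attacker nor a delay constraint.

**Theorem 4.8.**

1. *If $\lambda\ge\frac12$ and $d>0$, then $\mathcal L^*_{\rm blind}(\lambda,d)=F_\lambda(\lambda d)$.*
2. *If $\lambda<\frac12$, every blind scheduler has $\mathcal D\ge d_0:=\frac{\lambda}{2(1-2\lambda)}$. For every $d>d_0$,*
$$\mathcal L^*_{\rm blind}(\lambda,d)=\max\{F_\lambda(\lambda d),\ \Lambda(\lambda)\}.$$
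3. *If $\lambda<\frac12$ and $d>\frac1{2(1-2\lambda)}$, the infimum of $\mathcal L$ over blind stable schedulers with $\mathcal D\le d$, with idling allowed, is $F_\lambda(\lambda d)$.*
4. *For $\lambda<\frac12$,*
$$0<\frac{\lambda(1-2\lambda)}{(1-\lambda)^2}\big(H(\lambda/2)-\lambda\ln2\big)\le\Lambda(\lambda)\le\frac{\lambda H(\lambda)}{2(1-\lambda)}.\tag{13}$$
*In particular, $\Lambda(\lambda)\sim\lambda H(\lambda)/2$ as $\lambda\to0$.*

*Proof.* We first prove the converses. The lower bound $F_\lambda(\lambda d)$ in parts 1–3 follows from Theorem 4.1.

For $\lambda<\frac12$, the imitating attack is admissible at either port. The larger of the two leakages is at least their average, so every blind WC scheduler has $\mathcal L\ge\Lambda(\lambda)$.

Under this attack, the total backlog of a WC scheduler is a birth–death chain. It moves up with probability $\lambda^2$ and, when positive, down with probability $\bar\lambda^2$. Its stationary law is geometric, with
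$$\text{mean }\frac{\lambda^2}{1-2\lambda}=2\lambda d_0\qquad\text{and}\qquad\text{mass }\frac{1-2\lambda}{\bar\lambda^2}\text{ at zero}.\tag{14}$$
Idling can only increase the total backlog. One of the ports must therefore have delay at least $d_0$.

Achievability is proved in Appendix D, and (13) in Appendix E. ∎

By (11) and (13), the floor does not bind at light loads and moderate delays. For each fixed $\alpha<1$ and all sufficiently small $\lambda$, the blind WC optimum equals $F_\lambda(\lambda d)$ throughout $d_0<d\le\lambda^{-\alpha}$. At $\lambda=0.1$, these bounds already give equality for $1/16<d\le6$.

### F. Work-Conserving TDMA

WC-TDMA alternates priority between the ports from slot to slot. In [1, Corollary 4.6], its leakage ratio is stated to tend to $1/2$ as $\lambda\to0$. From [1, Theorem 4.7], it is concluded that no deterministic WC scheduler does better. Neither conclusion holds as stated.

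**Corollary 4.9.** *As $\lambda\to0$, WC-TDMA has $\mathcal R\to1$, while some blind deterministic WC scheduler has $\mathcal R\to0$.*

*Proof.* The user's backlog under WC-TDMA is at most his TDMA backlog. Hence $\mathcal D$ stays bounded as $\lambda\to0$, and Theorem 4.1 with (11) gives $\mathcal R\to1$.

For the second claim, at each time $j^2$ give priority, until time $(j+1)^2$, to the port with more arrivals so far. Break ties in favor of port 1. Announce these choices, and announce $v_t$ whenever the attacker has a job and low priority.

Let $N_n=\sum_{t\le n}\delta_t$. By the end of his last low-priority slot up to time $n$, the attacker has issued at most $N_n+O(\sqrt n)$ jobs. Every announced slot serves one of these jobs or a job of the user. There are therefore at most $2N_n+O(\sqrt n)$ binary announcements. Lemma 4.2 gives $\mathcal L\le2\lambda\ln2=o(H(\lambda))$. ∎

The first argument in [1] neglects the probability that a user's job is already waiting, which can be of the same order as $\lambda$. The second assumes that the user has priority at half of the attacker's probes, which a history-dependent scheduler can prevent.

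## V. Conclusion

For unit jobs and a Bernoulli user of known rate, we determined the least timing leakage compatible with a mean delay guarantee. An informed scheduler needs randomization to approach this optimum, but never needs to idle. Above the feasibility threshold, a blind WC scheduler faces just one further limit, set by an attacker who imitates the user. Idling removes that limit at delays greater than that of TDMA.

We do not have a closed form for $\Lambda(\lambda)$ or for the deterministic optimum. Our guarantees also rely on the user's Bernoulli law, so the tradeoff for correlated traffic remains open.

## Appendix

### A. Proof of Lemma 4.3

Suppose $\theta$ lacks full support. Then it vanishes at some $s\in\{0,\dots,B\}$ adjacent to its support. Mix in mass $\epsilon$ at $s$. This increases $H(S)$ by $\epsilon\ln(1/\epsilon)+O(\epsilon)$. At most one of $\xi(s)$ and $\xi(s+1)$ was zero, so $H(S+\delta)$ increases by at most $\max\{\lambda,\bar\lambda\}\,\epsilon\ln(1/\epsilon)+O(\epsilon)$. The objective decreases for small $\epsilon$, a contradiction.

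At an interior minimizer, the partial derivatives $\ln\theta(s)-\mathbb E\ln\xi(s+\delta)+\beta s$ are all equal. Averaging them under $\theta$ shows that their common value is $g$. This proves (6), which can be rewritten as
$$\bar\lambda\ln\frac{1-p_s}{\bar\lambda}+\lambda\ln\frac{p_{s+1}}{\lambda}=g-\beta s,\qquad0\le s\le B.\tag{15}$$

Suppose $p_s\ge\lambda>p_{s+1}$ for some $s$. Then (15) gives $g-\beta s<0$, so the right side of (15) is also negative at every later index. At index $s+1$ the first term is positive, which forces $p_{s+2}<\lambda$. Iterating contradicts $p_{B+1}=1$.

Hence $\{w:p_w\ge\lambda\}=\{M+1,\dots,B+1\}$ for some $M$. Since $p_w\ge\lambda$ exactly when $\theta(w-1)\ge\theta(w)$, part 2 follows.

Finally, both terms on the left of (15) are bounded above, and their sum is at least $-\beta B$. For bounded $\beta$, each is therefore bounded below. Thus $p_1,\dots,p_B$ stay away from $0$ and $1$. The ratios
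$$\frac{\theta(w-1)}{\theta(w)}=\frac{\bar\lambda p_w}{\lambda(1-p_w)}$$
then stay away from $0$ and $\infty$, which bounds $h$. ∎

### B. Proof of Theorem 4.6

Put $q=\lambda d$ and suppose the claim fails. Under a deterministic scheduler and a periodic attack, $I(\delta^n;u^n)=H(u^n)$. By (2) and (4), we can choose a sequence of such schedulers, attacks and horizons $n_j\to\infty$ with
$$\frac{H(u^{n_j})}{n_j}\le F_\lambda(q)+\frac1j,\qquad\mathbb E_{\bar\theta_{n_j}}\min\{S,j\}\le q+\frac1j.\tag{16}$$

In the $j$th system, let $t$ be uniform on $\{1,\dots,n_j\}$. The means of the random laws $\Theta_{t-1}$ are tight, so the random laws themselves are tight. Along a subsequence they converge in distribution to a random law $\Theta$.

By (3) and (16), $\mathbb EJ(\Theta)\le F_\lambda(q)$, and the law $\theta=\mathbb E\Theta$ has mean at most $q$. Convexity then forces
$$\mathbb EJ(\Theta)=J(\theta)=F_\lambda(q).$$

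The support of $\theta$ is an interval. Otherwise, shifting its upper part down to close a gap would reduce the mean, and would replace $\varphi(x,0)+\varphi(0,y)$ by the strictly smaller $\varphi(x,y)$.

Jensen's inequality is tight in every term of (1). For adjacent points $w-1,w$ of the support, $(\Theta(w),\Theta(w-1))$ is therefore almost surely a multiple of $(\theta(w),\theta(w-1))$. Hence $\Theta=\theta$ almost surely. It follows that $\Theta_{t-1}\to\theta$ in probability. The same holds for $\Theta_t$, because shifting $t$ changes its distribution by at most $1/n_j$ in total variation.

Let $\pi_t=\mathbb P(u_t=1\mid u^{t-1})$. Computing the conditional law of $W_t$ in two ways gives
$$\bar\lambda\Theta_{t-1}(w)+\lambda\Theta_{t-1}(w-1)=\mathbb E[\Theta_t(w-u_t)\mid u^{t-1}].$$
Take $w$ to be the least point in the support of $\theta$. The left side tends to $\bar\lambda\theta(w)$ in $L^1$. The right side differs from $(1-\pi_t)\theta(w)$ by a term that tends to zero in $L^1$. So $\pi_t\to\lambda$ in probability, and
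$$\frac{H(u^{n_j})}{n_j}=\mathbb EH(\pi_t)\longrightarrow H(\lambda)>F_\lambda(q).$$
This contradicts (16). ∎

### C. Proof of Theorem 4.7, Part 3

We show that $q^2F_\lambda(q)\to 8\nu^3\lambda\bar\lambda/27$. By homogeneity and Taylor expansion,
$$\varphi(x,y)=\rho(x/y)\,(\sqrt x-\sqrt y)^2,$$
where $\rho$ is continuous and positive on $[0,\infty]$, and $\rho(1)=2\lambda\bar\lambda$.

We use the classical fact that $-\frac{d^2}{dx^2}+\gamma^3x$ on $(0,\infty)$, with a zero boundary condition, has least eigenvalue $\nu\gamma^2$ and ground state $\mathrm{Ai}(\gamma x-\nu)$. If $\psi(0)=0$, $\int\psi^2=1$ and $\int x\psi^2\le1$, this gives
$$\int(\psi')^2\ge\max_{\gamma>0}(\nu\gamma^2-\gamma^3)=\frac{4\nu^3}{27}.\tag{17}$$
Differentiating the eigenvalue with respect to $\gamma^3$ shows that the normalized ground state has $\int x\psi^2=2\nu/(3\gamma)$. Hence the ground state $\psi_*$ for $\gamma=2\nu/3$ attains (17).

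*Upper bound.* Take $\theta(s)\propto\psi_*((s+1)/r)^2$. Its mean is $(1+o(1))r$ as $r\to\infty$. Since $\rho$ is bounded, dominated convergence gives $r^2J(\theta)\to\rho(1)\int(\psi_*')^2$. Set $r=(1-\epsilon)q$, let $q\to\infty$, and then let $\epsilon\to0$.

*Lower bound.* Let $\theta_q$ attain $F_\lambda(q)$. Let $\psi_q$ be piecewise linear with $\psi_q((s+1)/q)=\sqrt{q\theta_q(s)}$ for $s\ge-1$. Then
$$q^2J(\theta_q)=\int\rho_q\,(\psi_q')^2,$$
where $\rho_q$ equals $\rho(\theta_q(w)/\theta_q(w-1))$ on the $w$th interpolation interval, with $0/0$ read as $1$.

By the upper bound, the $\psi_q'$ are bounded in $L^2$. Every sequence $q\to\infty$ thus has a subsequence on which $\psi_q\to\psi$ locally uniformly and $\psi_q'\to\psi'$ weakly. The mean constraint gives tightness, so $\psi(0)=0$, $\int\psi^2=1$ and $\int x\psi^2\le1$.

On compact subsets of $\{\psi>0\}$, we have $\rho_q\to\rho(1)$ uniformly. Also, $\psi'=0$ almost everywhere on $\{\psi=0\}$. Weak lower semicontinuity gives $\liminf q^2J(\theta_q)\ge\rho(1)\int(\psi')^2$, and (17) finishes the proof. ∎

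### D. Proof of Achievability in Theorem 4.8

Throughout, $q=\lambda d-2\epsilon$ with $\epsilon$ small. To *protect* a port means to run the scheduler of Lemma 4.5 with that port as the user. The average charges below are uniformly bounded. By Lemma 4.2 and the reverse Fatou lemma, the leakage rate is therefore at most the expectation of their limit superior.

**Part 1.** At each time $j^2$, select the port with more arrivals so far and protect it. Restart only when the selection changes. Announce the selections, and announce $v_t$ while the wrong port is selected.

The attacker's rate is below $1-\lambda\le\lambda$, so almost surely the selection is eventually always correct. Lemma 4.5 applies almost surely from each of the countably many possible last restart times. The selections cost $O(\sqrt n)$. Thus $\mathcal D\le d$ and $\mathcal L\le F_\lambda(q)+3\epsilon$.

**Part 2.** We use the following result.

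> **Theorem** ([10, Theorem 2.5 and Remark 2.2]). Let $N$ players with finite action sets play infinitely many rounds, simultaneously or in turn. Suppose a Borel set $\mathcal G$ of plays has probability greater than $1-\eta$ under prescribed behavior strategies. Then there is a Borel map $f$ from $\mathcal G^c$ to the players with the following property. If any one player $i$ uses an arbitrary behavior strategy and the others follow theirs, then $\mathbb P(\mathcal G^c,\ f\ne i)\le2\sqrt{(N-1)\eta}$.

Take $\epsilon$ small enough that $q>\lambda d_0$. Our scheduler has three stages.

*Stage 1.* Choose a large $m$ and a scheduler $\sigma$ whose value in (12) is at most $\Lambda+\epsilon$. Describe $\sigma$ by its decision probabilities given the arrivals and earlier decisions. Work in cycles that start from an empty system. In each cycle, relabel the ports by a fair coin, run $\sigma$ for $m$ slots, and then give priority to the port labelled 1 until the system is empty.

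For each hypothesis "port $i$ is the user", form a transcript as follows.

- Announce the coin.
- During the $m$ slots, announce the other port's service bit. Its reference is its conditional law, under two Bernoulli inputs, given the coin and that port's own history in the cycle.
- After the $m$ slots, announce whether the system is empty. In each clearing slot, announce this again, together with the service bit.

The resulting charges $c_t^{(i)}$ are functions of the history, so the scheduler can compute both. They are bounded, because every arrival pattern of length $m$ has positive probability under Bernoulli inputs.

Suppose both inputs are Bernoulli. By the chain rule and the fair coin, the expected charge of the $m$ service bits is $m$ times the value of $\sigma$ in (12). By (14) and the negative drift of the total backlog, the expected clearing time is bounded independently of $m$. For large $m$, the renewal–reward theorem shows that each average charge converges almost surely to a limit at most $\Lambda+2\epsilon$. By symmetry and (14), each port's average backlog converges to $\lambda d_0$.

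Write $S_t^{(i)}$ for the backlog of port $i$. Stage 1 ends at the first time $\tau=n$ at which, for some $i$,
$$\sum_{t\le n}c_t^{(i)}>(\Lambda+3\epsilon)n+K\qquad\text{or}\qquad\sum_{t\le n}S_t^{(i)}>(\lambda d_0+\epsilon)n+K.$$
Given $\eta>0$, choose $K$ so that $\mathbb P(\tau<\infty)<\eta$ under two Bernoulli inputs.

Apply the quoted theorem with $\mathcal G=\{\tau=\infty\}$ and three players: the two ports and the Stage 1 scheduler, run forever. At time $\tau$, the scheduler privately samples a continuation in which all three follow their prescribed strategies. It accuses the port named by $f$, or port 1 if $f$ names the scheduler.

The extended play has the law produced by an attacker who turns Bernoulli after $\tau$. The user is therefore accused with probability at most $2\sqrt{2\eta}$.

*Stage 2.* Let $Z_t^{(i)}$ be the backlog that port $i$ would have had under TDMA with its actual arrivals. Consider a Bernoulli port. Just after its reserved slots, this backlog is the chain in (14), and one slot later its mean is larger by $\lambda$. Its long-run average is thus almost surely
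$$z=\frac{\lambda^2}{1-2\lambda}+\frac\lambda2=\frac{\lambda}{2(1-2\lambda)}.$$
Protect the unaccused port $i$ for as long as
$$\sum_{t\le n}Z_t^{(i)}\le(z+1)n+K'.\tag{18}$$
Choose $K'$ so that a Bernoulli port ever violates (18) with probability at most $\eta$.

*Stage 3.* If (18) fails, run WC-TDMA forever.

All three stages are WC. To complete the transcript, announce in each slot whether the stage changes, using reference probability $1/(t+1)$ for a change. Also announce the accused port. There are at most two changes, so these symbols cost $O(\ln n)$ in total. In Stage 3, or while the wrong port is protected, announce $v_t$.

Call the outcome *good* if Stage 1 lasts forever, or if Stage 2 protects the user forever. On a good outcome, the definition of $\tau$ and Lemma 4.5 bound the limiting average charge by $\max\{\Lambda,F_\lambda(q)\}+3\epsilon$. They also bound the user's limiting average backlog by $q+\epsilon$.

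The other outcomes have probability at most $2\sqrt{2\eta}+\eta$. On them, the limiting average charge is at most $\ln2$. The user's limiting average backlog is at most $2z+1$, for the following reasons.

- If the wrong port is protected forever, it satisfies (18). By induction on $t$, the total WC backlog never exceeds $Z_t^{(1)}+Z_t^{(2)}$. The limiting average of this sum is at most $2z+1$.
- If Stage 3 is reached, the user's queue empties in finite time almost surely, since $\lambda<\frac12$. Afterwards it is at most his TDMA backlog.

For small enough $\eta$, we conclude that $\mathcal D\le d$ and $\mathcal L\le\max\{\Lambda,F_\lambda(q)\}+4\epsilon$. Let $\epsilon\to0$.

**Part 3.** Now we may take $q>z$. Use TDMA in Stage 1. The attacker's services are then a function of his own arrivals, so they need no announcement. Define $\tau$ by the backlog tests alone, with $z$ in place of $\lambda d_0$.

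The rest of the proof is unchanged, because the total backlog still never exceeds $Z_t^{(1)}+Z_t^{(2)}$. It gives $\mathcal D\le d$ and $\mathcal L\le F_\lambda(q)+4\epsilon$.

It remains to check stability. If $\tau<\infty$, the scheduler is WC from then on. If $\tau=\infty$, each backlog grows by at most one per slot, so
$$\tfrac12\big(S_n^{(i)}\big)^2\le\sum_{t\le n}S_t^{(i)}=O(n).$$
In both cases the backlogs are $o(n)$. ∎

### E. Proof of (13)

*Upper bound.* Give port 1 strict priority. It then learns nothing. Whenever port 2 has a job, it sees the complement of port 1's arrival bit. Against a $Bernoulli(\bar\lambda)$ reference, this has expected charge $H(\lambda)$.

Each such slot serves port 2 with probability $\bar\lambda$, and port 2 issues $\lambda m$ jobs on average. The expected number of these slots is therefore at most $\lambda m/\bar\lambda$. Apply Lemma 4.2 and divide by $2m$.

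*Lower bound.* Let $\mathcal H_{t-1}$ consist of all arrivals and services before slot $t$. Under work conservation, both ports' arrivals and one port's services determine the other port's services. The chain rule therefore gives
$$I(\delta_{(1)}^m;\delta_{(2)}^m,u_{(2)}^m)\ge\sum_{t=1}^mI\big(\delta_{(1),t};u_{(2),t}\,\big|\,\mathcal H_{t-1},\delta_{(2),t}\big),$$
and the same holds with the ports exchanged.

Fix a history that leaves the system empty, and let $x$ be the probability that port 1 wins a tie in slot $t$. When $\delta_{(2),t}=1$, the conditional information above equals
$$\zeta(x)=H(\lambda x)-\lambda H(x).$$
With the ports exchanged, it equals $\zeta(1-x)$.

Mutual information is convex in the channel, so $\zeta$ is convex. This history thus contributes at least $2\lambda\zeta(1/2)>0$ to the numerator of (12). By (14), the probability of an empty system tends to $(1-2\lambda)/\bar\lambda^2$. Summing over $t$ and dividing by $2m$ proves the bound. ∎
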